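# The Approximability of the ELS Model for Perishable Inventory with Backlogging and Arbitrary Ageing

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the Economic Lot-sizing (ELS) problem with perishable inventory, backlogging and economies of scale cost functions. Earlier guarantees assume that older stock deteriorates faster and that older stock and backlog cost more. We drop these assumptions. Let $n$ be the number of periods and $D$ the ratio of the total demand to the smallest positive demand. For fixed $\varepsilon>0$ and polynomially bounded $D$, we find a solution within $1+\varepsilon$ times the optimal cost in time $n^{(\log n)^{1+o(1)}}$, up to a factor polynomial in the input size. Under the Exponential Time Hypothesis this is essentially best possible: for every $\delta\in(0,1)$ there is an $\varepsilon>0$ for which time $n^{O((\log n)^{1-\delta})}$ does not suffice, even with set-up plus linear costs and data bounded by $n$. For arbitrary $D$ we give a randomized polynomial time algorithm with ratio $O(\log\log(nD))$. Instances with exponentially large $D$ show that improving the order of this ratio is NP-hard.

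**Keywords** Economic lot-sizing problem; Perishable inventory; Backlogging; Economies of scale function; Approximation scheme; Exponential Time Hypothesis.

## 1 Introduction

The Economic Lot-sizing (ELS) problem of Wagner and Whitin [1] asks when and how much to produce in order to meet known demands. Its single-item variants are usually easy to approximate. Even with capacities and general monotone costs there are fully polynomial approximation schemes [2,3], but these need all units in stock to be alike. Hsu [4,5] let losses and holding costs depend on the period of production, and backlogging costs on the period of demand, and gave polynomial algorithms for concave costs. Chan et al. [6] treated non-concave economies of scale costs for a durable product and proved the ratio $\frac43$ for zero-inventory-ordering policies. Chu et al. [7] obtained the ratio $\frac{4\sqrt2+5}{7}$ for a perishable product, and Bai, Xu and Zhang [8] carried it over to backlogging.

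The results in [4,5,7,8] assume that lots are ranked by age, so that a first-in-first-out (FIFO) policy is optimal. Such a ranking fails when a later lot may expire first, as in Önal et al. [9], or when customers have their own delivery windows, as in Lee et al. [10]. For the model without the ranking, the only guarantee we know is $O(\log n)$ for set-up plus linear costs, obtained by viewing the problem as facility location [11].

In this paper, we study the model of [8] with no ranking at all, and prove three results.

1. For polynomially bounded $D$ there is a quasi-polynomial approximation scheme, with running time $n^{(\log n)^{1+o(1)}}$ for each fixed accuracy (Theorem 1).
2. Under the Exponential Time Hypothesis (ETH), the exponent 1 of $\log n$ cannot be lowered, even for set-up plus linear costs and data bounded by $n$. In particular there is no polynomial time approximation scheme (Theorem 2).
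3. The ratio $O(\log\log(nD))$ is attainable in randomized polynomial time. When $D$ is unrestricted, improving its order is NP-hard (Theorem 3).

Thus, under ETH, approximating this uncapacitated single-item model takes quasi-polynomial time, no more and no less. Such behaviour is known for problems such as free games [12], but we know of no published example in lot-sizing.

Theorem 1 combines the rounding of profiles, familiar from flows on a path [13,14], with the merging schedule of Bentley and Saxe [15]. Theorem 2 starts from Dinur's PCP theorem [16] and Beneš routing [17]. Its main new step uses backlogging to compare two numbers of many bits while permanently occupying only a constant number of price levels. Theorem 3 follows the geometric approach of Bansal and Pruhs [18] to scheduling.

## 2 Formulations and the basic properties

### 2.1 Notations and formulations

We use the notations of [8], with $n\ge4$.

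$d_t$ = demand of period $t$; $d_{\min}$ is the smallest positive demand and $D=\sum_t d_t/d_{\min}$;

$M_{it}$ = amount of $d_t$ supplied by order $i$, that is, by production in period $i$;

$x_i$ = size of order $i$, which costs $C_i(x_i)$;

$I_{il}$ = stock of order $i$ held in period $l\ge i$, which costs $H_{il}(I_{il})$;

$\alpha_{il}\in[0,1]$ = fraction of $I_{il}$ that is lost;

$Z_{tl}$ = part of $d_t$ still unfilled at the end of period $l\ge t$, which costs $B_{tl}(Z_{tl})$.

Let $A^i_{lt}=1/\prod_{k=l}^{t-1}(1-\alpha_{ik})$ for $i\le l\le t$. A *plan* is a matrix $M\ge0$ with $M_{it}=0$ whenever $A^i_{it}=\infty$. The balance equations give

$$x_i=\sum_{t<i}M_{it}+\sum_{t\ge i}A^i_{it}M_{it},\qquad I_{il}=\sum_{t>l}A^i_{lt}M_{it},\qquad Z_{tl}=\sum_{i>l}M_{it}.\tag{1}$$

The cost $F_i=C_i(x_i)+\sum_{l\ge i}H_{il}(I_{il})$ depends only on row $i$ of $M$, and $G_t=\sum_{l\ge t}B_{tl}(Z_{tl})$ only on column $t$. The problem is

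$$(BP)\qquad \min\ V(M)=\sum_{t=1}^n(F_t+G_t)\qquad \text{s.t.}\quad \sum_{i=1}^nM_{it}=d_t,\quad t=1,\dots,n.$$

We write $M^+$ for an optimal plan and $V^+$ for its cost.

Each cost function $f$ is an *economies of scale function*: $f(0)=0$, $f$ is nondecreasing, and $\overline f(x)=f(x)/x$ is nonincreasing for $x>0$. The data are rational, and the functions can be evaluated in polynomial time.

In [8] it is also assumed, for $i\le j$, that $\alpha_{it}\ge\alpha_{jt}$ and that the increments of $H_{it}$ and $B_{it}$ dominate those of $H_{jt}$ and $B_{jt}$. We make neither assumption.

### 2.2 The basic properties

**Property 1.** *(a) $V$ is nondecreasing and subadditive, and $V(\lambda M)\le\lambda V(M)$ for $\lambda\ge1$. Each cost function satisfies $f(x)\le f(z)+\overline f(z)x$ for $z>0$.*

*(b) $F_i$ does not increase when a delivery is moved to an earlier period. $G_t$ does not increase when a supply is moved to an earlier order.*

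**Proof.** Since $\overline f$ is nonincreasing, $f$ is subadditive and $f(\lambda x)\le\lambda f(x)$. Also $f(x)\le f(z)$ for $x\le z$, and $f(x)\le\overline f(z)x$ for $x\ge z$. The rest follows from (1), because $A^i_{lt}\ge1$ is nondecreasing in $t$. ∎

In particular, a plan that delivers too much can be trimmed at no cost.

**Property 2.** *Let $0<\varepsilon\le1$, $\eta=\varepsilon d_{\min}/n$ and $U=\lceil2nD/\varepsilon\rceil$. There is a plan $M'\le(1+\varepsilon)M^+$ that delivers at least $d_t$ to every period $t$ and consists of at most $U$ units of size $\eta$.*

**Proof.** Round each entry of $(1+\varepsilon)M^+$ down to a multiple of $\eta$. A column with $d_t>0$ loses at most $n\eta\le\varepsilon d_t$. ∎

**Property 3.** *Let set-up costs $s_i\ge0$ and prices $0<c_i(i)\le c_i(i+1)\le\dots\le c_i(n)$ be given. There is an instance in which opening order $i$ costs $s_i$ and each unit it delivers to a period $t\ge i$ costs $c_i(t)$. It can be chosen without holding costs, or without deterioration.*

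**Proof.** Let $C_i(x)=s_i+c_i(i)x$ for $x>0$. Take either $H_{it}=0$ and $\alpha_{it}=1-c_i(t)/c_i(t+1)$, or $\alpha_{it}=0$ and $H_{it}(I)=(c_i(t+1)-c_i(t))I$. ∎

If the backlogging costs of such an instance are linear, a unit delivered to $t<i$ costs $c_i(i)$ plus its backlogging cost. An optimal plan then opens a set of orders and serves each demand from one cheapest open order.

## 3 The approximation scheme

### 3.1 Profiles and states

We distinguish two *kinds* of goods, and give each amount a *label* $e\in\{1,\dots,n\}$.

- *Stock* goes from an order to a later demand. The label $e$ means that it may be delivered up to period $e$, so later labels are better.
- *Backlog supply* goes from an order to an earlier demand. The label $e$ means that it is available by period $e$, so earlier labels are better.

A *profile* $\mu$ of either kind gives an amount $\mu(e)\ge0$ for each label, with total $|\mu|$. We write $\mu\succeq\nu$ if, for every $e$, the amount with label $e$ or better is at least as large in $\mu$ as in $\nu$. Then $\nu$ can be filled from $\mu$ with labels at least as good as requested, by filling the best labels first.

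**Lemma 1.** *Let $\mu$ be the profile of at most $U$ labelled units of size $\eta$, and let $\lambda>1$. There is a set $\Pi$ of at most $2+\log_\lambda U$ of their labels with the following property. Let $\mu^\uparrow$ (respectively $\mu^\downarrow$) result from moving each label to the nearest member of $\Pi$ that is at least (respectively at most) as good. Then $\lambda\mu\succeq\mu^\uparrow$ and $\lambda\mu^\downarrow\succeq\mu$.*

**Proof.** List the units from best to worst. Let $\Pi$ contain the labels in positions $\lceil\lambda^k\rceil$, $k=0,1,\dots$, and the last label. Fix $e$, and suppose that exactly $j$ units have label $e$ or better. If $j=0$, none has such a label after rounding. Otherwise let $\lambda^k\le j<\lambda^{k+1}$.

In $\mu^\downarrow$, the first $\lceil\lambda^k\rceil>j/\lambda$ units still have label $e$ or better. In $\mu^\uparrow$, all units from position $\lceil\lambda^{k+1}\rceil$ on are still worse than $e$, and fewer than $\lambda^{k+1}\le\lambda j$ units precede that position. ∎

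Let $h=\lceil\log_2n\rceil$. Place the periods in order at the first $n$ leaves of a complete binary tree of depth $h$. A *state* of a node $v$ consists of an *export* profile $X_v$ and an *import* profile $Y_v$ of each kind.

For stock, call the left child of a node its *sender* $s$ and the right child its *receiver* $r$. For backlog supply, reverse the roles. States of $v$ and its children are *compatible* if, for each kind, the requests $Y_s,Y_r,X_v$ can be filled simultaneously from the supplies $Y_v,X_s,X_r$. The labels must be at least as good as requested, and only the following routes may be used:

$$Y_v\to Y_s,\qquad Y_v\to Y_r,\qquad X_s\to Y_r,\qquad X_s\to X_v,\qquad X_r\to X_v.\tag{2}$$

Compatibility is a transportation problem and can be checked in polynomial time.

At leaf $t$, all labels must be at least $t$. Let $X,Y$ be its stock profiles, let $X',Y'$ be its backlog profiles, and put $m_t=\max\{0,d_t-|Y|-|Y'|\}$. The *cost* of the state is $F_t+G_t$, where

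- $F_t$ is evaluated for the row that delivers $X(e)$ to each period $e$ and a further $|X'|+m_t$ to period $t$;
- $G_t$ is evaluated for the column that receives $Y'(e)$ from each order $e$.

The cost is infinite if $X(e)>0$ and $A^t_{te}=\infty$ for some $e$. Leaves beyond $n$ have only the zero state, at cost zero.

A *labelling* is a choice of compatible states for all nodes, with the zero state at the root. Its cost is the sum of the leaf costs.

**Lemma 2.** *From a labelling we can compute a feasible plan of no greater cost.*

**Proof.** For each kind, the transportation solutions together form a flow in an acyclic network on the entries of the profiles. Except at the exports of leaves, no entry sends more than it receives. Hence the imports of each leaf $t$ decompose into paths that start at exports of leaves $i$. By (2), a path climbs through exports, crosses once from a sender to a receiver, and descends through imports. Let $M_{it}$ be the amount on the paths from $i$ to $t$, and let $M_{tt}=m_t$. Every demand is then covered.

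Consider a path with first label $e$ and last label $e'$. For stock we have $i<t\le e'\le e$, so order $i$ delivers no later than it was charged for. For backlog supply we have $t<i\le e\le e'$, so demand $t$ waits no longer than it was charged for. Property 1 bounds the cost, and we trim any surplus. ∎

### 3.2 The algorithm and its worst case performance

Take $\eta,U,M'$ from Property 2, and put

$$g=\lfloor\log_2h\rfloor,\qquad \lambda=1+\frac{\varepsilon}{2g+2},\qquad K=(g+1)\lceil2+\log_\lambda U\rceil .$$

An *atom* is an amount $j\eta\lambda^k$ with a single label, where $0\le j\le U$ and $0\le k\le2g+2$ are integers. A profile is *short* if it is a sum of at most $K$ atoms.

**Profile algorithm**

Step 0. List the states whose four profiles are short.

Step 1. For each leaf, record the cost of each permitted state.

Step 2. Working upwards, record for each node and state the least total value of a compatible pair of states of its children.

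Step 3. Recover a cheapest labelling from the zero state of the root, and apply Lemma 2.

To analyse the algorithm we round $M'$ so that each unit is rounded only $O(\log\log n)$ times.

**Lemma 3.** *There is a labelling with short profiles and cost at most $V(\lambda^{2g+2}M')$.*

**Proof.** We treat each kind separately. A unit of $M'$ from order $i$ to demand $t\ne i$ has *original label* $\max\{i,t\}$. It is *born* at the lowest common ancestor of $i$ and $t$. Strictly below that node, it is exported by the nodes on the way to $i$ and imported by the nodes on the way to $t$.

*Bundles.* The units exported by a node of depth $j$ will be divided into bundles. There is one bundle of *rank* $k$, possibly empty, for each term $2^k$ in the binary expansion of $j$. The imported units are divided in the same way. The root has no bundles.

Let $v$ have depth $j\ge1$ and parent $w$. Its *provisional* export bundles are those of $w$, restricted to the units that $v$ exports, with ranks and labels unchanged. One further provisional bundle, of rank $-1$, contains the units born at $w$ that $v$ exports, with their original labels.

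Let $2^k$ be the smallest term in the expansion of $j$. The expansion of $j-1$ contains $2^0,\dots,2^{k-1}$, lacks $2^k$, and has the same larger terms. Merge the provisional bundles of rank below $k$ into one bundle of rank $k$, and round its labels as in $\mu^\downarrow$. Construct the import bundles in the same way, but round as in $\mu^\uparrow$.

*Profiles.* Let $X_v$ be the sum of the profiles of the export bundles, where a bundle of rank $k$ is multiplied by $\lambda^{g+2+k}$. Define $Y_v$ from the import bundles with multipliers $\lambda^{g-k}$. All ranks lie in $\{0,\dots,g\}$, so these profiles are short.

Define $\widetilde X_v,\widetilde Y_v$ from the provisional bundles by the same formulas. Merging raises the rank of every unit involved by at least one. Lemma 1 therefore gives

$$X_v\succeq\widetilde X_v,\qquad \widetilde Y_v\succeq Y_v.\tag{3}$$

For the two children of $w$, the inherited parts of $\widetilde X$ add up to $X_w$, and those of $\widetilde Y$ add up to $Y_w$. The units born at $w$ occur in $\widetilde X$ of the sender and in $\widetilde Y$ of the receiver, with the same labels and the same multiplier $\lambda^{g+1}$. Together with (3), this proves compatibility.

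*Leaves.* Labels of imported stock and exported backlog supply only move later. At leaf $t$ their original value is $t$, so they are at least $t$.

Labels of exported stock and imported backlog supply only move earlier. At each node they still lie to the right of all its periods. Indeed, this holds for new and inherited units, and rounding uses only labels already in the bundle. So the leaf states are permitted.

Import multipliers are at least 1, and hence $m_t\le M'_{tt}$. All multipliers are at most $\lambda^{2g+2}$. The only labels that enter the leaf costs are those that moved earlier, so Property 1 gives the bound. ∎

**Theorem 1.** *For every instance of BP and $0<\varepsilon\le1$, a feasible plan of cost at most $(1+\varepsilon)V^+$ can be found in time*

$$\exp\Big(O\big(\varepsilon^{-1}\log^2(nD/\varepsilon)\,(\log\log n)^2\big)\Big)$$

*times a polynomial in the input size. For fixed $\varepsilon$ and $D\le n^{O(1)}$, the displayed factor is $n^{O(\log n\,(\log\log n)^2)}$.*

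**Proof.** We have $\lambda^{2g+2}(1+\varepsilon)\le(1+2\varepsilon)(1+\varepsilon)\le1+5\varepsilon$. By Lemmas 2 and 3, the algorithm returns a plan of cost at most $V((1+5\varepsilon)M^+)\le(1+5\varepsilon)V^+$.

There are $(nD/\varepsilon)^{O(1)}$ atoms, and so $(nD/\varepsilon)^{O(K)}$ triples of states, where $K=O(\varepsilon^{-1}(\log\log n)^2\log(nD/\varepsilon))$. Finally, replace $\varepsilon$ by $\varepsilon/5$. ∎

## 4 The tightness of the running time

We use two known results.

- ETH implies that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ [19].
- By the quasi-linear PCP theorem [16] and the bounded occurrence reduction [20], there are constants $\gamma>0$ and $\kappa\ge3$ as follows. A 3-CNF formula with $m$ clauses can be transformed in polynomial time into a 3-CNF formula $\psi$ with $N\le m(\log m)^{O(1)}$ clauses, in which each variable occurs at most $\kappa$ times. If the first formula is satisfiable, so is $\psi$ (the *yes case*). Otherwise every assignment violates at least $\gamma N$ clauses of $\psi$ (the *no case*).

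### 4.1 An agreement problem

Write $[q]=\{1,\dots,q\}$. An *agreement instance* is a loopless multigraph with $W$ edges and no isolated vertices. Each vertex has a nonempty list of assignments of values in $[q]$ to its incident edges. A *selection* takes one assignment from each list. It *violates* an edge if the two ends give that edge different values.

**Lemma 4.** *Fix an integer $r\ge2$. For some $\Lambda=\Theta(N^{r/(2r-1)})$, we can transform $\psi$ in time $2^{O(\Lambda)}$ into an agreement instance with $W=O(\Lambda)$, $q=2^b\le2^\Lambda$, and lists of size at most $2^\Lambda$. In the yes case some selection violates no edge. In the no case every selection violates at least $\gamma_rW$ edges, for a constant $\gamma_r>0$.*

**Proof.** Let $\Delta$ be the least multiple of $\kappa$ with $\Delta^{2r-1}\ge3\kappa N$. Put $b=\Delta^{r-1}$ and $\Lambda=\Delta^r$. Call the elements of $[b]\times[\Delta]^r$ *slots*, and divide each set $[b]\times\{y\}$ into groups of $\kappa$ slots.

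Give each variable its own group, and each of its occurrences an *input slot* in that group. Independently, give each clause its own group, and each occurrence in it an *output slot* there. Choose a permutation $\pi$ of the slots that takes the input slot of each occurrence to its output slot.

We recall the factorization behind Beneš networks [17]. A permutation $(x,y)\mapsto(x',y')$ of a product $S\times T$ defines an $|S|$-regular bipartite multigraph with one edge $yy'$ for each element. By König's theorem its edges can be properly coloured with colours $z\in S$. Then $(x,y)\mapsto(z,y)\mapsto(z,y')\mapsto(x',y')$ is a product of three permutations. Applying this repeatedly to the middle factor gives $\pi=\pi_{2r+1}\circ\dots\circ\pi_1$, where each $\pi_s$ changes only one coordinate.

Create an edge $(s,y)$ for each $0\le s\le2r+1$ and $y\in[\Delta]^r$. Its value is a string of $b$ bits, one for each slot of $[b]\times\{y\}$. We call $s$ its layer. The vertices are as follows.

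- Each edge $(0,y)$ has an end of degree one, which lists the strings that are constant on each group.
- Each edge $(2r+1,y)$ has an end of degree one, which lists the strings that satisfy the clauses placed there.
- For $1\le s\le2r+1$, partition $[\Delta]^r$ into lines in the direction changed by $\pi_s$. Use any direction if $\pi_s$ changes the coordinate in $[b]$. Each line is a vertex, incident with $(s-1,y)$ and $(s,y)$ for all $y$ on the line. It lists the $2^{b\Delta}=2^\Lambda$ assignments that copy the bits of layer $s-1$ to layer $s$ according to $\pi_s$.

Thus $W=(2r+2)\Lambda$, and a satisfying assignment of $\psi$ gives a selection with no violation.

Conversely, a selection defines a truth assignment at the degree-one ends of layer 0. Each clause that this assignment violates contains an occurrence whose route passes through a violated edge. An edge lies on at most $b$ routes. In the no case, therefore, at least $\gamma N/b=\Omega(\Lambda)$ edges are violated. ∎

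### 4.2 The lot-sizing instance

We now turn an agreement instance into an instance of the type in Property 3.

Each listed assignment becomes a long-lived order, which stores its values in the times at which its price doubles. To read such a time, cheap short-lived orders serve all demands of a row except one. These orders have to agree on which demand is left out, and backlogging enforces the agreement. The cheap price levels are reused for every edge, so only $O(b+W)$ levels are needed for $bW$ bits.

**Constants.** Let $\ell=16b$ and $\omega=32/\ell\le2$. Choose sets $Q_1,\dots,Q_q\subseteq[\ell]$ with

$$|Q_a|=\ell/2,\qquad |Q_a\cap Q_{a'}|\le3\ell/8\quad(a\ne a').\tag{4}$$

For this, greedily pick $2^b$ binary words of length $8b$ at mutual distance at least $2b$, and take their sets of (position, bit) pairs. The greedy choice succeeds, in time $2^{O(b)}$, because a Hamming ball of radius $2b$ has at most $2^{7b}$ words.

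For $c=1,\dots,4W$ put $p_c=2^{4\ell+c}$, and

$$\theta_c=2^{\ell},\ \ \sigma_c(a)=a\quad(c\text{ odd}),\qquad \theta_c=2^{3\ell},\ \ \sigma_c(a)=q+1-a\quad(c\text{ even}).$$

The *prohibitive price* is $\Gamma=200\,b\,p_{4W}$.

**Periods.** Each order and each demand named below has a period of its own. The order of a demand period has no set-up cost and constant price $\Gamma$.

The horizon starts with one *master* order for each vertex $u$ and each assignment in its list. Its set-up cost is $\deg(u)/2$.

Then come $2W$ *tests*, one after another. Each edge with ends $u,v$ has a test $(u,v)$ and a test $(v,u)$. A test consists of two *blocks*, and the blocks are numbered $c=1,\dots,4W$ in time order. In test $(u,v)$ the odd block *reads* $u$ and the even block *reads* $v$.

Each test has three families $P^0,P^1,P^2$ of *carrier* orders. A family has one carrier for each value $a\in[q]$, with set-up cost 40. The *left* and *right* families are $P^0,P^1$ for the odd block and $P^1,P^2$ for the even block. The carriers of $P^0$ are placed just before the odd block. Block $c$ is the sequence

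$$L_\ell,\dots,L_1,\quad z_0,z_1,\dots,z_{q+1},\quad O_1,R_1,\dots,O_\ell,R_\ell,$$

with the right carrier of value $a$ inserted immediately after $z_{\sigma_c(a)}$. Each $O_k$ is a *relay* order with set-up cost $\omega$. The other entries are demands, and we give each of them a *base price*.

| Demand | Base price | Size | Due period |
|---|---|---|---|
| $L_k$ | $\theta_c2^{-k}$ | $\omega/(\theta_c2^{-k})$ | that of $O_k$ |
| $z_1,\dots,z_q$ | $\theta_c$ | $1/p_c$ | its own |
| $z_0,\ z_{q+1}$ | $\theta_c$ | $200/p_c$ | its own |
| $R_k$ | $\theta_c2^{k-1}$ | $\omega/(\theta_c2^{k-1})$ | its own |

Backlogging is free up to the due period. Each period of further delay costs $\Gamma$ per unit.

**Prices.** A price stays unchanged in the periods that are not mentioned.

1. A left carrier of value $a$ has the base price at $L_k$ if $k\in Q_a$, and twice the base price otherwise. It has price $\theta_c$ at $z_0,\dots,z_{\sigma_c(a)-1}$, and $\Gamma$ afterwards. Carriers of $P^0$ start at price 1.
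2. A right carrier of value $a$ starts at price $\theta_c$. It has the base price at $R_k$ if $k\in Q_a$, and twice the base price otherwise. After $R_\ell$, a carrier of $P^1$ continues by rule 1, and a carrier of $P^2$ has price $\Gamma$.
3. The relay $O_k$ starts at the base price of $L_k$. It has the base price at $R_k$, and price $\Gamma$ afterwards.
4. A master starts at price $p_1$. In block $c$ its price doubles, from $p_c$ to $2p_c$, on reaching $z_{\tau+1}$. Here $\tau=\sigma_c(a)$ if the block reads the master's vertex and the master gives the value $a$ to the edge being tested. Otherwise $\tau=0$.

Base prices double along $L_\ell,\dots,L_1,z_0$ and along $R_1,\dots,R_\ell$. They also double from $R_\ell$ of an odd block to $L_\ell$ of the next block. Hence all price sequences are nondecreasing, and Property 3 applies.

### 4.3 The analysis of the instance

The *base cost* of a demand is its size times its base price. It equals $\omega$ for $L_k$ and $R_k$. The base costs of $z_0,\dots,z_{q+1}$ add up to $(q+400)\theta_c/p_c\le1$.

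By construction, a demand can be served at its base price by exactly the following orders.

- $L_k$: the relay $O_k$, and the left carriers with $k\in Q_a$.
- $R_k$: the relay $O_k$, and the right carriers with $k\in Q_a$.
- $z_j$: the left carriers with $j<\sigma_c(a)$, and the right carriers with $j>\sigma_c(a)$.

Any other service of $L_k$ or $R_k$ costs at least twice the base price. In particular, this holds for the right carriers and the relays $O_1,\dots,O_{k-1}$, for which $L_k$ may wait free of charge. Any other service of $z_j$ is by a master or has price at least $\Gamma$.

The *excess* of a test is the set-up cost of its open carriers and relays, plus the cost of serving its demands, minus their base costs. For a test with blocks $c$ and $c+1$, put

$$E=152+(1-\theta_c/p_c)+(1-\theta_{c+1}/p_{c+1})<154 .$$

**Lemma 5.** *Consider a test $(u,v)$.*

*(a) Its excess is at least $E$. The excess is at least $E+1$ unless some open masters of $u$ and $v$ give the tested edge values $a_u\ge a_v$.*

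*(b) If open masters of $u$ and $v$ give that edge the same value, excess $E$ is attainable.*

**Proof.** For (a) we consider four cases.

Case 1. Some family has no open carrier. Then $z_0$ or $z_{q+1}$ of one of the blocks is served at a cost of at least 200. The excess is at least 199.

Case 2. At least four carriers are open. The excess is at least 160.

In the remaining cases exactly one carrier of each family is open, at total cost 120. Suppose that the left and right carriers of a block have values $a$ and $a'$. For each $k\notin Q_a\cap Q_{a'}$, either $O_k$ is open or one of $L_k,R_k$ pays at least twice its base price. So each such $k$ contributes at least $\omega$. By (4), these contributions total at least 16 if $a=a'$, and at least 20 otherwise.

Case 3. The three values are not all equal. The excess is at least $120+16+20=156$.

Case 4. The three values equal $a$. In block $c$, no open carrier serves $z_{\sigma_c(a)}$ below the prohibitive price. This demand therefore contributes at least $1-\theta_c/p_c$. The same holds in block $c+1$, so the excess is at least $E$.

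The demand in block $c$ costs at least 1 more unless an open master has $\tau\ge\sigma_c(a)$. Such a master belongs to $u$ and has $a_u\ge a$. In block $c+1$ the corresponding condition requires a master of $v$ with $q+1-a_v\ge q+1-a$. The two conditions imply $a_u\ge a_v$, which proves (a).

For (b), let $a$ be the common value. Open the three carriers of value $a$ and, in both blocks, the relays $O_k$ with $k\notin Q_a$. These cost $120+32$. The masters serve $z_{\sigma_c(a)}$ and $z_{\sigma_{c+1}(a)}$ of the two blocks at prices $p_c$ and $p_{c+1}$. All other demands are served at their base prices. ∎

**Theorem 2.** *Assume ETH. For every $\delta\in(0,1)$ there is an $\varepsilon>0$ such that no algorithm with running time $n^{O((\log n)^{1-\delta})}$ approximates BP within $1+\varepsilon$. This holds with set-up plus linear ordering costs and linear holding and backlogging costs, where all demands and cost coefficients are integers at most $n$. One may further require either no deterioration or no holding costs.*

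**Proof.** Choose $r>1/\delta$, and apply Lemma 4 and the construction above. Let $V_0$ be the sum of all base costs plus the sum of $E+\frac12$ over the tests. The base costs of a test are at most $4\ell\omega+2=130$, so $V_0\le600W$.

A vertex $u$ takes part in $2\deg(u)$ tests. We account for the set-up cost of an open master by charging $\frac14$ to each test of its vertex.

In the yes case, open the masters of a selection with no violation. Lemma 5(b) gives $V^+\le V_0$.

In the no case, consider an optimal plan. Call a test $(u,v)$ *clean* if each of $u,v$ has exactly one open master and $a_u\ge a_v$. By Lemma 5(a), the excess and charge of a clean test add up to at least $E+\frac12$. Any other test has excess at least $E+1$ or is charged for at least three masters. Its excess and charge therefore add up to at least $E+\frac34$.

Define a selection by taking the open master at each vertex that has exactly one, and any listed assignment elsewhere. If both tests of an edge are clean, the edge is not violated. So at least $\gamma_rW$ tests are not clean, and

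$$V^+\ge V_0+\gamma_rW/4\ge(1+\gamma_r/2400)V_0 .$$

An algorithm with ratio $1+\gamma_r/4800$ thus separates the two cases.

Multiply all demands and set-up costs by $b\,p_{4W}$. This scales every cost equally and makes all demands and cost coefficients integers bounded by $2^{O(b+W)}=2^{O(\Lambda)}$. There are $2^{O(\Lambda)}$ periods. Append periods with no demand and price $\Gamma$ until $n$ exceeds all these integers. Then still $n=2^{O(\Lambda)}$.

The supposed algorithm would decide the original formula in time $2^{O(\Lambda^{2-\delta})}$. But $\Lambda^{2-\delta}=O(N^{(2r-r\delta)/(2r-1)})=o(m)$, because $r\delta>1$. This contradicts ETH. ∎

## 5 The worst case performance in polynomial time

In this section only periods with positive demand need to be covered. A *batch* is a pair $(i,S)$, where $S$ is a nonempty set of such periods that order $i$ can serve. Let $w(i,S)$ be the cost of the plan in which order $i$ fills exactly the demands in $S$. Consider

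$$(LP)\qquad\min\sum_{(i,S)}w(i,S)\,y_{iS}\qquad\text{s.t.}\quad\sum_{(i,S):\,t\in S}y_{iS}\ge1\ \ (d_t>0),\qquad y\ge0 .$$

**Lemma 6.** *A solution of LP with value at most $10V^+$ and polynomial support can be found in polynomial time.*

**Proof.** For each $i$, form a random set $S_i$ that contains $t$ with probability $M^+_{it}/d_t$. Then $y_{iS}=\Pr(S_i=S)$ is feasible. The arguments of $C_i$ and $H_{il}$ have their values in $M^+$ as expectations. By Property 1(a), the expected costs of these terms at most double. The expected backlogging cost is $\sum_{t\le l}B_{tl}(d_t)Z^+_{tl}/d_t\le\sum_{t\le l}B_{tl}(Z^+_{tl})$. So the optimum of LP is at most $2V^+$.

Next, given weights $\pi_t\ge0$, not all zero, we minimize $w(i,S)/\sum_{t\in S}\pi_t$ within a factor 4. For a best batch, enumerate $i$, $\pi^*=\max_{t\in S}\pi_t$ and $w^*=\max_{t\in S}w(i,\{t\})$. Then $w^*\le w(i,S)\le nw^*$. If $w^*=0$, a singleton is optimal.

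Otherwise discard the periods with $\pi_t>\pi^*$, and round the other weights down to multiples of $\pi^*/(2n)$. The cost has $n+1$ terms, namely $C_i$, each $H_{il}$, and the backlogging cost of each $t<i$. Round each term up to a multiple of $w^*/(n+1)$. Each of the two roundings loses at most a factor 2 on the best batch.

Now decide on $t=n,\dots,1$ in turn. For each pair of a rounded weight and a rounded cost of at most $(n+1)w^*$, keep the partial set that currently needs the least goods from order $i$. There are polynomially many pairs. Since the cost functions are nondecreasing, this solves the rounded problem.

For the dual of LP, this procedure either finds a constraint violated by $\pi$ or shows that $\pi/4$ is feasible. The ellipsoid method with such an approximate separation oracle solves LP within a factor 5, with polynomial support [21]. ∎

We shall use the following result of Chan, Grant, Könemann and Sharpe [22], which refines Varadarajan's quasi-uniform sampling.

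**Lemma 7** ([22])**.** *Let $\varphi\ge2$. Suppose that in a weighted set cover instance, for any $m$ of the sets and any $k\ge1$, the elements lying in exactly $k$ of these sets have at most $\varphi m$ different incidence patterns with them. Then a randomized polynomial time algorithm finds a cover of expected weight $O(\log\varphi)$ times the fractional optimum.*

**Theorem 3.** *A randomized polynomial time algorithm finds a feasible plan for BP of expected cost $O(\log\log(nD))\,V^+$. When $D$ is unrestricted, there is a constant $c_0>0$ such that approximation within $c_0\log\log(nD)$ is NP-hard.*

**Proof.** Let $y$ be given by Lemma 6, with value $\Phi$. If $\Phi=0$, use all batches in its support. So assume $\Phi>0$.

For a batch $j=(i,S)$ in the support, let $x_i$ and $I_{il}$ be its order size and stocks. As in [7,8], define the average unit cost

$$c_j(t)=\overline C_i(x_i)A^i_{it}+\sum_{l=i}^{t-1}\overline H_{il}(I_{il})A^i_{lt},\qquad i\le t\le\max(S\cup\{i\}),$$

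and let $c_j(t)=\infty$ for later $t$. It is nondecreasing in $t$. Put $\beta(t,i)=\sum_{l=t}^{i-1}B_{tl}(d_t)$. Let $a_j(t)=c_j(t)d_t$ for $t\ge i$, and $a_j(t)=c_j(i)d_t+\beta(t,i)$ for $t<i$. By (1) and Property 1(a), for every batch $(i,S')$,

$$\sum_{t\in S}a_j(t)=w(i,S),\qquad w(i,S')\le w(i,S)+\sum_{t\in S'}a_j(t).\tag{5}$$

We filter $y$ in the manner of Lin and Vitter [23]. Put $\rho_t=\Phi/n+2\sum_{j:\,t\in S}y_ja_j(t)$. Then $\sum_t\rho_t\le3\Phi$, and the batches with $a_j(t)\le\rho_t$ have total $y$-value at least $\frac12$.

Let $\xi_t$ be the least integer power of 2 that is at least $\rho_t/d_t$. Since $\Phi/n\le\rho_t\le3\Phi$, it takes $O(\log(nD))$ values. Let $f_t\ge t$ be the last period with $\beta(t,f_t)\le\rho_t$. Say that $j=(i,S)$ *covers* $t$ if the interval $\{\tau\ge i:c_j(\tau)\le\xi_t\}$ meets $[t,f_t]$. Considering $i\le t$ and $i>t$ separately, we get

$$a_j(t)\le\rho_t\ \Longrightarrow\ j\text{ covers }t\ \Longrightarrow\ a_j(t)\le3\rho_t .$$

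Thus $2y$ is a fractional cover of weight $2\Phi$.

Fix $m$ batches and one value of $\xi_t$, which gives at most $m$ intervals. The intervals that meet $[t,f_t]$ are those that end at or after $t$ and start by $f_t$. This family is determined by its size and by the position of $t$ among the right endpoints. So there are at most $m+1$ families of each size, and Lemma 7 applies with $\varphi=O(\log(nD))$.

Assign each demand to a chosen batch that covers it. By (5) and subadditivity, the plan has expected cost at most $O(\log\log(nD))\,\Phi+9\Phi$.

For the lower bound, set cover with $m$ elements and polynomially many sets is NP-hard to approximate within some constant times $\log m$ [24]. Create one order for each set, with set-up cost 1 and initial price $m$. After these orders place one demand for each element $k=1,\dots,m$, of size $m^{-k-1}$. At demand $k$, an order has price $m^k$ if its set contains $k$, and $m^{k+1}$ otherwise. Orders in the demand periods have price $m^{m+1}$, and backlogging is free. Property 3 applies.

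An element costs $1/m$ when served by a set that contains it, and at least 1 otherwise. So a cover of size $s$ gives a plan of cost at most $s+1$, and a plan of cost $V$ gives a cover of size at most $V$. Since $D\le m^m$, we have $\log\log(nD)=O(\log m)$, and the claim follows. ∎

The hard instances of Theorem 3 have exponentially large $D$, and the construction for Theorem 2 uses backlogging. For polynomially bounded $D$, we do not know whether a constant ratio is attainable in polynomial time, or whether the model without backlogging has a polynomial time approximation scheme.

## References

[1] Wagner, HM and TM Whitin. Dynamic version of the economic lot size model. *Management Science*, 5, 89-96, 1958.

[2] van Hoesel, CPM and APM Wagelmans. Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Mathematics of Operations Research*, 26, 339-357, 2001.

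[3] Chubanov, S, MY Kovalyov and E Pesch. An FPTAS for a single-item capacitated economic lot-sizing problem with monotone cost structure. *Mathematical Programming*, 106, 453-466, 2006.

[4] Hsu, VN. Dynamic economic lot size model with perishable inventory. *Management Science*, 46, 1159-1169, 2000.

[5] Hsu, VN. An economic lot size model for perishable products with age-dependent inventory and backorder costs. *IIE Transactions*, 35, 775-780, 2003.

[6] Chan, LMA, A Muriel, ZJ Shen and D Simchi-Levi. On the effectiveness of zero-inventory-ordering policies for the economic lot-sizing model with a class of piecewise linear cost structures. *Operations Research*, 50, 1058-1067, 2002.

[7] Chu, LY, VN Hsu and ZJ Shen. An economic lot-sizing problem with perishable inventory and economies of scale costs: approximation solutions and worst case analysis. *Naval Research Logistics*, 52, 536-548, 2005.

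[8] Bai, Q, J Xu and Y Zhang. An approximation solution to the ELS model for perishable inventory with backlogging. *Proc. ISORA'08*, Lijiang, China, 2008.

[9] Önal, M, HE Romeijn, A Sapra and W van den Heuvel. The economic lot-sizing problem with perishable items and consumption order preference. *European Journal of Operational Research*, 244, 881-891, 2015.

[10] Lee, CY, S Çetinkaya and APM Wagelmans. A dynamic lot-sizing model with demand time windows. *Management Science*, 47, 1384-1395, 2001.

[11] Hochbaum, DS. Heuristics for the fixed cost median problem. *Mathematical Programming*, 22, 148-162, 1982.

[12] Aaronson, S, R Impagliazzo and D Moshkovitz. AM with multiple Merlins. *Proc. CCC*, 2014.

[13] Bansal, N, A Chakrabarti, A Epstein and B Schieber. A quasi-PTAS for unsplittable flow on line graphs. *Proc. STOC*, 2006.

[14] Höhn, W, J Mestre and A Wiese. How unsplittable-flow-covering helps scheduling with job-dependent cost functions. arXiv:1403.1376, 2014.

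[15] Bentley, JL and JB Saxe. Decomposable searching problems I: static-to-dynamic transformation. *Journal of Algorithms*, 1, 301-358, 1980.

[16] Dinur, I. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), Article 12, 2007.

[17] Beneš, VE. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[18] Bansal, N and K Pruhs. The geometry of scheduling. *SIAM Journal on Computing*, 43, 1684-1698, 2014.

[19] Impagliazzo, R, R Paturi and F Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 512-530, 2001.

[20] Papadimitriou, CH and M Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43, 425-440, 1991.

[21] Jansen, K. Approximate strong separation with application in fractional graph coloring and preemptive scheduling. *Theoretical Computer Science*, 302, 239-256, 2003.

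[22] Chan, TM, E Grant, J Könemann and M Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. *Proc. SODA*, 2012.

[23] Lin, JH and JS Vitter. ε-approximations with minimum packing constraint violation. *Proc. STOC*, 1992.

[24] Raz, R and S Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *Proc. STOC*, 1997.
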